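\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\mathbb{E}_{\pi^\star}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ps}{\mathcal{P}^\star}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fs}{f^\star}
\newcommand{\Vs}{V^\star}
\newcommand{\ps}{\pi^\star}
\newcommand{\fh}{\widehat f}
\newcommand{\Vh}{\widehat V}
\newcommand{\ph}{\widehat\pi}
\newcommand{\Sh}{\widehat\Sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf How far do fast rates reach? Global and minimax-optimal guarantees for stable reinforcement learning}
\author{Claude}
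\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Duan and Wainwright showed that in a stable Markov decision process, the value gap of a greedy policy is quadratic in the Bellman residuals, provided that the $Q$-function estimate is near the optimum. We strengthen this theorem in three ways. A single stability condition suffices, residuals from different stages may cancel, and the bound extends to estimates outside the neighborhood at the price of a coverage factor. For fitted $Q$-iteration with $d$ features, horizon $H$ and $n$ samples per stage, their rate $d^{3/2}H^3/n$ improves to $d^{3/2}H^2/n$, and their burn-in $d^2H^3$ improves to $d^2H^2$, up to logarithms. We also prove matching lower bounds, which they left open. For stability coefficient $L$ and one-step statistical error $\eps$, under bounded coverage and for $n\gtrsim dH^2$, the minimax value gap is $H\min\{\eps,L^{1/3}\eps^{4/3},LH\eps^2\}$ up to constants. Thus an $n^{-2/3}$ regime separates the slow rate from the fast one.
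\end{abstract}

\section{Introduction}

In many sequential decision problems, the decision is a real quantity such as a dose, a price or a torque. A small error in such a decision usually has only a second-order cost. One can therefore hope that reinforcement learning (RL) needs much less data for these problems than worst-case theory predicts.

Duan and Wainwright~\cite{DW} made this idea precise for value-based methods. Their main theorem assumes two stability properties, one for the Bellman operator and one for occupation measures, together with a compatibility condition on the norms involved. If a $Q$-function estimate lies in a small neighborhood of the optimum and has Bellman residuals of size $\eps$, then its greedy policy has value gap of order $LH^3\eps^2$. Here $H$ is the horizon, and $L$ summarizes the stability coefficients.

This theorem leaves three questions. It depends on the residuals only through their norms, so can it be sharpened when they behave like noise? What can be said outside the neighborhood? And are the resulting statistical rates optimal? The last question is posed in the discussion section of~\cite{DW}. This paper addresses all three.

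\subsection{An illustrative example: costly investment}\label{sec:example}

Let the state $x\ge0$ be an amount of capital, initially equal to $1$. An action $a\ge-1$ moves the capital to $x(1+a)$ and earns the reward $1-xa^2/(4L)$. The optimal policy takes $a=0$. Consider estimates of the form $\fh_h=\fs_h+\theta_h\,x(1+a)$, where $\fs$ is the optimal $Q$-function. Suppose that the Bellman residual at each stage is $\pm\eps\,x(1+a)$, so that it has norm $\eps$ under the optimal policy.

If all the signs are positive, then the value gap is at least $L(H-1)^3\eps^2/3$. Moreover, at $\eps=32/(LH^2)$, which is a constant factor beyond the range covered by~\cite{DW}, the gap is at least $2^{2^{H/2}}/L$. (The rewards here are unbounded.) If instead the signs alternate, then the gap is at most $9LH\eps^2$ for all $\eps\le1/(9LH)$. See Appendix~\ref{app:example} for these calculations.

So both the order $H^3\eps^2$ and the size of the neighborhood are sharp among bounds that use only stability coefficients and residual norms. To go further, one must use how the residuals combine across stages, or how far the learned policy can stray. Our results use both.

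\subsection{Our contributions}

\paragraph{A global bound with cancellation:}
Theorem~\ref{thm:main} assumes only that the Bellman operator has a quadratic remainder at the single point $\fs$. Its first part replaces sums of norms of residuals by norms of their sums. Its second part applies to every estimate, however far from $\fs$. Proposition~\ref{prop:orig} shows that cancellation is also available under the original hypotheses, and contains the theorem of~\cite{DW} as a special case.

\paragraph{A factor of $H$ in off-line RL:}
In the linear setting of~\cite{DW}, we reduce both the value gap and the burn-in sample size of fitted $Q$-iteration (FQI) by a factor of $H$ (Corollary~\ref{cor:fqi}(a)). This improvement needs no additional coverage.

\paragraph{Minimax rates for stable problems:}
Under bounded coverage, we determine the minimax value gap up to constant factors, jointly in the sample size, dimension, horizon, variance and stability coefficient (Corollary~\ref{cor:fqi}(b) and Theorem~\ref{thm:lower}). The rate passes through the regimes $n^{-1/2}$, $n^{-2/3}$ and $n^{-1}$. FQI attains all three without tuning or pessimism.

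\subsection{Related work}

\paragraph{Fast rates in statistics and optimization:}
Curvature of a decision set is known to give fast rates for greedy methods in on-line linear prediction~\cite{HLGS}. Our proof subtracts one copy of the value gap from twice a basic inequality. This device is familiar from offset Rademacher complexity~\cite{LRS}.

\paragraph{Fast rates in reinforcement learning:}
For finite action sets, fast rates follow from gap or margin conditions~\cite{Far,HKU}. For linear-quadratic control, they follow from certainty equivalence~\cite{MTR}. Wang, Blanchet and Glynn~\cite{WBG} find the optimal exponent of $n$ for continuous actions under growth, margin and concentrability conditions. They take the accuracy of the $Q$-estimate as given and treat the discount factor as fixed. Blanchet, Hao and Xu~\cite{BHX} prove logarithmic regret for discretized diffusions, uniformly in the step size, from sup-norm bounds on derivatives of the residuals. They also show that their bound must grow exponentially with physical time. These results do not give the minimax dependence on the horizon for the class in~\cite{DW}, and we have not found the intermediate regime in past work.

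\paragraph{Error propagation:}
Linearization of the Bellman operator goes back at least to Puterman and Brumelle~\cite{PB}. Van der Laan and Kallus~\cite{vdLK} use it to prove local contraction of soft FQI without completeness. For regularized problems, Liu, Snyder and Wei~\cite{LSW} bound the value gap by a second-order term under the optimal policy. Averaging of errors across iterations is a known benefit of regularized dynamic programming~\cite{AGK,Vie}, whereas our results concern plain greedy policies. The accumulated residual that we use already appears in Lemma~2 of~\cite{DW}, after which it is bounded term by term.

\section{Global fast rates for value-based reinforcement learning}

We fix notation in Section~\ref{sec:setup} and state the main theorem in Section~\ref{sec:main}. Section~\ref{sec:compare} compares it with the theorem of~\cite{DW}, and Section~\ref{sec:intuition} explains the mechanism.

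\subsection{Markov decision processes and greedy policies}\label{sec:setup}

\subsubsection{Basic set-up}

A Markov decision process (MDP) with horizon $H$ has an initial distribution $\xi_1$, known rewards $r_1,\dots,r_H$, and transition kernels $\cP_1,\dots,\cP_{H-1}$. Policies are Markov and may be randomized. We assume throughout that maxima over actions are attained by measurable selections, and that all expectations appearing below are finite. The return of a policy is $J(\pi)=\E_\pi\sum_{h=1}^Hr_h(S_h,A_h)$. Unless stated otherwise, stage indices range over $1,\dots,H-1$.

For a function $v$ of the state, write $(\cP_hv)(s,a)=\int v(s')\,\cP_h(ds'\mid s,a)$. The Bellman optimality operator is $\cT_hf=r_h+\cP_h\max_af(\cdot,a)$. The optimal $Q$-function satisfies $\fs_H=r_H$ and $\fs_h=\cT_h\fs_{h+1}$. Put $\Vs_h=\max_a\fs_h(\cdot,a)$, and fix a deterministic greedy policy $\ps$ for $\fs$. The performance difference identity~\cite{KL} expresses the value gap as
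\begin{equation}\label{eq:pdl}
\Gap(\pi):=J(\ps)-J(\pi)=\sum_{h=1}^H\E_\pi\big[\Vs_h(S_h)-\fs_h(S_h,A_h)\big].
\end{equation}

Write $\cP^\pi_hg=\cP_h\,g(\cdot,\pi_{h+1}(\cdot))$ and $\Ps_h=\cP_h^{\ps}$. Let $\Ps_{h,j}=\Ps_h\cdots\Ps_{j-1}$, with $\Ps_{h,h}$ the identity. We measure errors in the seminorm
\[
\|g\|_h:=\big(\Es\,g^2(S_h,A_h)\big)^{1/2}.
\]
By Jensen's inequality, $\|\Ps_{h,j}g\|_h\le\|g\|_j$. We also set $\cP_0v=\int v\,d\xi_1$ and $\|\cdot\|_0=|\cdot|$.

\subsubsection{Estimates and residuals}

We consider function classes $\cF_h=\fs_h+\cG_h$, where each $\cG_h$ is a linear space of any dimension. We assume the completeness property
\begin{equation}\label{eq:complete}
\cT_h\cF_{h+1}\subseteq\cF_h\qquad\text{and}\qquad\Ps_h\cG_{h+1}\subseteq\cG_h .
\end{equation}
Both inclusions follow from closure under the evaluation operators of all greedy policies, which is assumed in~\cite{DW}.

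An \emph{estimate} is a sequence $\fh_h\in\cF_h$ with $\fh_H=r_H$. We write $\ph$ for a deterministic greedy policy of $\fh$, and set $\Vh_h=\max_a\fh_h(\cdot,a)$. The error, the Bellman residual and the \emph{accumulated residual} are
\[
u_h:=\fh_h-\fs_h,\qquad \delta_h:=\fh_h-\cT_h\fh_{h+1},\qquad z_h:=\sum_{j=h}^{H-1}\Ps_{h,j}\,\delta_j .
\]

\subsection{One stability condition suffices}\label{sec:main}

When $\fs_h$ is perturbed by $g$, the gain from re-optimizing the action at state $s$ is
\[
R_h[g](s):=\max_a\,(\fs_h+g)(s,a)-(\fs_h+g)(s,\ps_h(s))\;\ge\;0.
\]
This gain determines the remainder in the linearization of the Bellman operator:
\begin{equation}\label{eq:expand}
\cT_h(\fs_{h+1}+g)=\fs_h+\Ps_hg+\cP_hR_{h+1}[g].
\end{equation}

\paragraph{Second-order stability:}
We require coefficients $L_h\ge0$ and radii $\rho_h\in(0,\infty]$ such that
\begin{equation}\label{eq:stb}
\big\|\cP_{h-1}R_h[g]\big\|_{h-1}\le L_h\|g\|_h^2\qquad\text{for all $g\in\cG_h$ with $\|g\|_h\le\rho_h$.}\tag{Stb}
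\end{equation}

\begin{theorem}\label{thm:main}
Under conditions~\eqref{eq:complete} and~\eqref{eq:stb}, the following hold for any estimate $\fh$.
\begin{enumerate}
\item[(a)] Let $\zeta_h\ge\|z_h\|_h$ be any numbers such that $3\zeta_h\le\rho_h$ and $\sum_{j>h}L_j\zeta_j^2\le\zeta_h/9$ for every $h$. Then
\begin{equation}\label{eq:local}
\Gap(\ph)\le9\sum_{h=1}^{H-1}L_h\zeta_h^2 .
\end{equation}
\item[(b)] Let $B\ge1$ satisfy $|\E_{\ph}\,g(S_h,A_h)|\le B\|g\|_h$ for all $h$ and $g\in\cG_h$. Then for every sequence $g_h\in\cG_h$ with $2\|g_h\|_h\le\rho_h$ and $g_H=0$,
\begin{equation}\label{eq:global}
\Gap(\ph)\le4B\sum_{h=1}^{H-1}\Big\{L_h\|g_h\|_h^2+\big\|\delta_h-g_h+\Ps_hg_{h+1}\big\|_h\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}
\noindent See Section~\ref{sec:proofmain} for the proof.

\medskip
Part (a) involves no coverage coefficient. To interpret it, take $L_h=L$, $\rho_h=\infty$ and $\|\delta_h\|_h\le\eps$. The choice $\zeta_h=H\eps$ gives the order $LH^3\eps^2$ of~\cite{DW} whenever $LH^2\eps\le1/9$. If the residuals add in quadrature, as regression errors do, then we may take $\zeta_h\asymp\sqrt H\eps$. This gives $LH^2\eps^2$ over the larger range $LH^{3/2}\eps\lesssim1$.

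Part (b) places no restriction on the size of the errors or the residuals. The radii constrain only the auxiliary sequence $g$, which we are free to choose. Taking $g=0$ gives the usual linear bound, and taking $g=z$ gives a quadratic one. Intermediate choices can improve on both by a power of $H$. The example in Section~\ref{sec:example} shows that the factor $B$ cannot be removed.

\paragraph{Dropping completeness:}
Suppose that~\eqref{eq:stb} holds in the pointwise form $\sup_sR_h[g](s)\le L_h\|g\|_h^2$. Then part (a) holds without condition~\eqref{eq:complete}. We prove this at the end of Section~\ref{sec:proofmain}.

\subsection{Comparison with the theorem of Duan and Wainwright}\label{sec:compare}

If $\pi$ is greedy for $\fs+g$, then optimality of $\ps$ gives
\begin{equation}\label{eq:sandwich}
0\le R_h[g](s)\le g(s,\pi_h(s))-g(s,\ps_h(s)).
\end{equation}
Hence $0\le\cP_{h-1}R_h[g]\le(\cP^\pi_{h-1}-\Ps_{h-1})g$. The compatibility condition of~\cite{DW}, with a pseudo-metric of the form $K_h\|\cdot\|_h$, therefore implies~\eqref{eq:stb} with $L_h=K_h$ for $h\ge2$. Their occupation measure stability supplies the case $h=1$.

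Their theorem also allows non-affine classes, other pseudo-metrics, and coefficients that depend on the lag. The next result strengthens it in that generality. Let $\cF$ be a class that contains all $\fs_h$ and $\fh_h$ and is closed under the evaluation operators of greedy policies. Let $\cG$ be the span of $\cF-\cF$. At the estimate $\fh$, their compatibility and occupation measure conditions state that for $g\in\cG$,\footnote{The conditions are stated in~\cite{DW} for $g\in\cF-\cF$, and the proof there also uses differences of such functions. For convex $\cF$, the two formulations agree by homogeneity.}
\begin{subequations}\label{eq:dw}
\begin{align}
\big\|(\cP^{\ph}_{h-1}-\Ps_{h-1})g\big\|_{h-1}&\le\nu_h\|g\|_h &&(h\ge2),\label{eq:dw1}\\
\Big|\Es\big[(\Ps_{h,j}g)(S_h,\ph_h(S_h))-(\Ps_{h,j}g)(S_h,\ps_h(S_h))\big]\Big|&\le\kappa_{h,j}\|g\|_j\frac{\|u_h\|_h}{\|\fs_h\|_h} &&(j\ge h).\label{eq:dw2}
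\end{align}
\end{subequations}
Here $\nu_h$ is their pseudo-distance from $\fh_h$ to $\fs_h$, and $\nu_H=0$.

\begin{proposition}\label{prop:orig}
Assume~\eqref{eq:dw}. Define $\alpha_H=0$ and $\alpha_h=\|z_h\|_h+\sum_{j>h}\nu_j\alpha_j$. Then $\|u_h\|_h\le\alpha_h$ and
\[
\Gap(\ph)\le\sum_{h=1}^{H-1}\frac{\|u_h\|_h}{\|\fs_h\|_h}\,\min\Big\{\kappa_{h,h}\alpha_h,\ \sum_{j=h}^{H-1}\kappa_{h,j}\big(\|\delta_j\|_j+\nu_{j+1}\alpha_{j+1}\big)\Big\}.
\]
\end{proposition}
\noindent See Appendix~\ref{app:orig} for the proof.

\medskip
To recover their theorem, impose its remaining hypotheses. These are the neighborhood condition $\nu_{h+1}\le\frac1{2(H-h)}$, and bounds $\|\delta_h\|_h\le\eps_h$ with $\eps_h\ge\frac1{H-h}\sum_{j>h}\eps_j$. Backward induction then gives $\nu_{h+1}\alpha_{h+1}\le\eps_h$ and $\alpha_h\le2\sum_{j\ge h}\eps_j$. Therefore
\[
\Gap(\ph)\le2\sum_h\frac{\|u_h\|_h}{\|\fs_h\|_h}\sum_{j\ge h}\kappa_{h,j}\eps_j .
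\]
Bounding $\|u_h\|_h$ by their Bellman stability condition yields Theorem~1 of~\cite{DW}, with the same constant. Since we already have $\|u_h\|_h\le2\sum_{j\ge h}\eps_j$, that condition is not needed for a quadratic bound.

\subsection{Intuition for the bounds}\label{sec:intuition}

\subsubsection{Doubling the residuals}

The policy $\ph$ is exactly optimal for the rewards $r+\delta$. The optimal return is a convex function of the rewards, so its slope at $r+\delta$ is controlled by its value at $r+2\delta$. Let $\fs+g$ be the optimal $Q$-function for the rewards $r+2\delta$. We show that, in any MDP,
\begin{equation}\label{eq:doubling}
\Gap(\ph)\le\sum_{h=1}^{H-1}\Es\,R_h[g_h](S_h).
\end{equation}
All expectations here are under the optimal policy. Part (a) thus requires no control of the occupation measure of $\ph$.

\subsubsection{Choosing an effective horizon}

For any $m\ge1$, define the damped sum
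\begin{equation}\label{eq:damped}
z^{(m)}_h:=\sum_{j=h}^{H-1}(1-1/m)^{j-h}\,\Ps_{h,j}\delta_j .
\end{equation}
It satisfies $\delta_h-z_h^{(m)}+\Ps_hz_{h+1}^{(m)}=\Ps_hz_{h+1}^{(m)}/m$. When $\rho_h=\infty$, part (b) therefore gives
\begin{equation}\label{eq:tradeoff}
\Gap(\ph)\le4B\sum_h\Big\{L_h\|z^{(m)}_h\|_h^2+\frac1m\|z^{(m)}_h\|_h\Big\}.
\end{equation}
For noise-like residuals we have $\|z_h^{(m)}\|_h\lesssim\sqrt m\,\eps$, so each stage costs about $Lm\eps^2+\eps/\sqrt m$. The choice $m=(L\eps)^{-2/3}$ balances these terms at $L^{1/3}\eps^{4/3}$. Errors that fluctuate on time scales shorter than $m$ are charged quadratically, and slower ones linearly.

\section{Consequences for linear function approximation}

Now let $\cF_h=\cG_h=\{\langle\phi(\cdot),w\rangle:w\in\mathbb R^d\}$, where $\|\phi(s,a)\|_2\le1$. We assume that this class contains $r_H$ and satisfies~\eqref{eq:complete}. Put $\Sigma_h=\Es[\phi\phi^\top(S_h,A_h)]$, and assume that it is invertible. Theorem~\ref{thm:main}(b) then always applies with $B=\max_h\lambda_{\min}(\Sigma_h)^{-1/2}$, although the best coefficient may be much smaller.

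\subsection{From curvature to stability}

The first curvature condition of~\cite{DW} states that the greedy policy $\pi_h$ of $\fs_h+g$ satisfies
\begin{equation}\label{eq:curv}
\big\|\phi(s,\pi_h(s))-\phi(s,\ps_h(s))\big\|_{\Sigma_h^{-1}}\le K_h(s)\,\|g\|_h .\tag{Curv}
\end{equation}
In their notation, $K_h(s)=\sqrt d\,C_h(s)/\|\fs_h\|_h$. Their second curvature condition follows from this one by~\eqref{eq:sandwich}.

\begin{proposition}\label{prop:curv}
If~\eqref{eq:curv} holds whenever $\|g\|_h\le\rho_h$, then~\eqref{eq:stb} holds with $L_h=\frac12(\Es K_h^2(S_h))^{1/2}$.
\end{proposition}
\noindent See Appendix~\ref{app:curv} for the proof.

\subsection{Consequences for off-line RL}

\subsubsection{Fitted $Q$-iteration}

Assume that the rewards lie in $[0,1]$. At stage $h$, we are given design points $(s_{h,i},a_{h,i})_{i=1}^n$ and successors $s'_{h,i}\sim\cP_h(\cdot\mid s_{h,i},a_{h,i})$. The design is fixed, and all successors are independent. This covers independent i.i.d.\ datasets for the stages, after conditioning on their design points. FQI sets $\fh_H=r_H$ and computes
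\[
\fh_h=\arg\min_{f\in\cF_h}\sum_{i=1}^n\Big\{f(s_{h,i},a_{h,i})-r_h(s_{h,i},a_{h,i})-\Vh_{h+1}(s'_{h,i})\Big\}^2 .
\]
Write $\phi_{h,i}=\phi(s_{h,i},a_{h,i})$ and $\Sh_h=\frac1n\sum_i\phi_{h,i}\phi_{h,i}^\top$. For a fixed function $v$, let $\sigma_h^2(v)=\frac1n\sum_i\Var\,v(s'_{h,i})$. We assume that for some $c_0\ge1$ and $\sigma\ge1$,
\begin{equation}\label{eq:design}
\Sh_h\succeq\frac{I}{c_0d},\qquad\Sigma_h\preceq c_0\Sh_h,\qquad\sigma_h(\Vs_{h+1})\le\sigma .
\end{equation}
These correspond to the conditioning, covariate shift and variance assumptions of~\cite{DW}, with the variance assumption placed on $\Vs$ rather than on the estimate. Define
\begin{equation}\label{eq:psi}
\eps:=\sigma\sqrt{d/n}\qquad\text{and}\qquad\Psi:=H\min\big\{\eps,\ L^{1/3}\eps^{4/3},\ LH\eps^2\big\}.
\end{equation}

For the global result only, we also assume bounded coverage. For some $B\ge1$, we require that
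\begin{equation}\label{eq:cov}
\E\,g^2(S,A)\le B^2\|g\|_h^2\qquad\text{for all }g\in\cG_h\tag{Cov}
\end{equation}
whenever $A$ is drawn from any policy at $S$, and $S$ is either the stage-$h$ state of some policy or, for $h\ge2$, a draw from $\frac1n\sum_i\cP_{h-1}(\cdot\mid s_{h-1,i},a_{h-1,i})$.

\subsubsection{Upper bounds for FQI}

\begin{corollary}\label{cor:fqi}
Under conditions~\eqref{eq:stb} and~\eqref{eq:design}, FQI has the following guarantees.
\begin{enumerate}
\item[(a)] Fix $\eta\in(0,1)$, and put $\ell=\log(4H/\eta)$ and $\zeta_h=5c_0\eps\sqrt{(H-h)\ell}$. Suppose that $n\ge25c_0^2d^2H^2\ell$, that $\sum_hL_h\zeta_h\le1/9$, and that $3\zeta_h\le\rho_h$. Then with probability at least $1-\eta$,
\[
\Gap(\ph)\le225\,c_0^2\,\frac{\sigma^2d\,\ell}{n}\sum_{h=1}^{H-1}(H-h)L_h .
\]
\item[(b)] Suppose that $L_h\le L$ and $\rho_h=\infty$, that~\eqref{eq:cov} holds, and that $n\ge4c_0^2B^4dH^2$. Then
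\[
\E\,\Gap(\ph)\le24\,c_0^2B\,\Psi .
\]
\end{enumerate}
\end{corollary}
\noindent See Section~\ref{sec:prooffqi} for the proof.

\paragraph{Comparison to past work:}
The scaling considered in~\cite{DW} is $c_0\asymp1$, $\sigma^2\lesssim H$ and $L_h\lesssim\sqrt d/(H-h+1)$. Their neighborhood corresponds to radii $\rho_h\gtrsim1/(\sqrt d\,(1+\log H))$. Under this scaling, $\sum_h(H-h)L_h\lesssim\sqrt d\,H$ and $\sum_hL_h\zeta_h\lesssim dH\sqrt{\ell/n}$. Omitting logarithmic factors, the guarantees compare as follows.
\begin{center}
\begin{tabular}{lcc}
 & value gap & required sample size\\\hline
Duan and Wainwright~\cite{DW} & $d^{3/2}H^3/n$ & $d^2H^3$\\
Corollary~\ref{cor:fqi}(a) & $d^{3/2}H^2/n$ & $d^2H^2$
\end{tabular}
\end{center}

\subsubsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
There are universal constants $c>0$ and $C\ge1$ with the following property. Let $d\ge4$, $H\ge8$, $1\le\sigma^2\le H$, $L\ge C/H$ and $n\ge dH^2$. There is a finite family of MDPs that share their rewards in $[0,1]$, initial distribution, design, and features of dimension at most $d$, such that:
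\begin{enumerate}
\item[(i)] In each member, the rewards and transition kernels are linear in the features. Condition~\eqref{eq:curv} holds for all $g$ with $K_h(s)=L$, and conditions~\eqref{eq:design} and~\eqref{eq:cov} hold with $c_0=B=C$.
\item[(ii)] Every procedure that maps the data to a policy $\ph$ has $\E\,\Gap(\ph)\ge c\,\Psi$ for some member.
\end{enumerate}
\end{theorem}
\noindent See Section~\ref{sec:prooflower} for the proof.

\medskip
Consider the problems covered by Corollary~\ref{cor:fqi}(b) with $c_0=B=C$. For parameters as in Theorem~\ref{thm:lower} and $n\ge4C^6dH^2$, their minimax value gap is within constant factors of
\[
\Psi=\begin{cases}
H\sigma\sqrt{d/n} & \text{if } n\le L^2\sigma^2d,\\
HL^{1/3}(\sigma^2d/n)^{2/3} & \text{if } L^2\sigma^2d\le n\le L^2\sigma^2dH^3,\\
H^2L\sigma^2d/n & \text{if } n\ge L^2\sigma^2dH^3.
\end{cases}
\]
In particular, take $L=C\sqrt d/H$ and $\sigma^2=H$. For $n\ge d^2H^2$, we obtain $\Psi\asymp d^{3/2}H^2/n$, so the rate in the table is optimal up to logarithms. For $dH^2\lesssim n\le d^2H^2$, the minimax value gap is of order $d^{5/6}H^{4/3}n^{-2/3}$.

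\section{Proofs}

This section proves Theorem~\ref{thm:main}, Corollary~\ref{cor:fqi} and Theorem~\ref{thm:lower}. The auxiliary results are proved in the appendices.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

\paragraph{High-level outline:}
Step 1 derives an inequality that holds for an arbitrary test sequence $g$. Steps 2 and 3 obtain the two parts of the theorem by choosing this sequence.

\subsubsection{Step 1: A basic inequality}

For sequences of state-action functions $e$ and $g$ with $g_H=0$, define
\[
D_\pi(e):=\sum_{h=1}^{H-1}(\E_\pi-\Es)\,e_h(S_h,A_h),\qquad(\nabla g)_h:=g_h-\Ps_hg_{h+1}.
\]

\begin{lemma}\label{lem:basic}
For any sequence $g$ with $g_H=0$,
\[
\Gap(\ph)\le D_{\ph}(2\delta-\nabla g)+\sum_{h=1}^{H-1}\E_{\ph}\,R_h[g_h](S_h).
\]
\end{lemma}

\begin{proof}
The estimate $\fh$ is the optimal $Q$-function for the rewards $r+\delta$, where $\delta_H=0$. Thus $\ph$ does at least as well as $\ps$ under these rewards. This is the known telescope bound~\cite{XJ,DW}:
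\begin{equation}\label{eq:tele}
\Gap(\ph)\le D_{\ph}(\delta).
\end{equation}
For any policy $\pi$, we have $\E_\pi(\Ps_hg_{h+1})(S_h,A_h)=\E_\pi\,g_{h+1}(S_{h+1},\ps_{h+1}(S_{h+1}))$. Summing over $h$, and using that the law of $S_1$ does not depend on $\pi$, gives
\begin{equation}\label{eq:parts}
D_\pi(\nabla g)=\sum_h\E_\pi\big[g_h(S_h,A_h)-g_h(S_h,\ps_h(S_h))\big].
\end{equation}
By the definition of $R_h$, every pair $(s,a)$ satisfies
\begin{equation}\label{eq:young}
g_h(s,a)-g_h(s,\ps_h(s))\le R_h[g_h](s)+\Vs_h(s)-\fs_h(s,a).
\end{equation}
Combining~\eqref{eq:parts}, \eqref{eq:young} and~\eqref{eq:pdl} yields $D_{\ph}(\nabla g)\le\sum_h\E_{\ph}R_h[g_h](S_h)+\Gap(\ph)$. On the other hand, \eqref{eq:tele} gives $2\Gap(\ph)\le D_{\ph}(2\delta-\nabla g)+D_{\ph}(\nabla g)$. Substituting and subtracting $\Gap(\ph)$ proves the lemma.
\end{proof}

\subsubsection{Step 2: Proof of part (b)}

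Apply Lemma~\ref{lem:basic} to the sequence $2g$. By~\eqref{eq:complete}, the function $\delta_h-(\nabla g)_h$ belongs to $\cG_h$. Hence
\[
D_{\ph}(2\delta-2\nabla g)\le2(B+1)\sum_h\|\delta_h-(\nabla g)_h\|_h .
\]
For $h\ge2$, equations~\eqref{eq:complete} and~\eqref{eq:expand} show that $\cP_{h-1}R_h[2g_h]\in\cG_{h-1}$. Therefore
\[
\E_{\ph}R_h[2g_h](S_h)=\E_{\ph}\big(\cP_{h-1}R_h[2g_h]\big)(S_{h-1},A_{h-1})\le4BL_h\|g_h\|_h^2 .
\]
For $h=1$, the same upper bound follows directly from~\eqref{eq:stb}. Since $2(B+1)\le4B$, we obtain~\eqref{eq:global}.

\subsubsection{Step 3: Proof of part (a)}

Define $g_H=0$ and $g_h=\cT_h(\fs_{h+1}+g_{h+1})+2\delta_h-\fs_h$. Completeness gives $g_h\in\cG_h$. By~\eqref{eq:expand},
\begin{equation}\label{eq:rec}
(\nabla g)_h=2\delta_h+\cP_hR_{h+1}[g_{h+1}].
\end{equation}
Since $R_H[0]=0$ and the law of $S_1$ is fixed, it follows that
\[
D_{\ph}(2\delta-\nabla g)=-\sum_h(\E_{\ph}-\Es)R_h[g_h](S_h).
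\]
The expectations under $\ph$ in Lemma~\ref{lem:basic} now cancel, which proves~\eqref{eq:doubling}.

Unrolling~\eqref{eq:rec} gives $g_h=2z_h+\sum_{j>h}\Ps_{h,j-1}\cP_{j-1}R_j[g_j]$. We claim that $\|g_h\|_h\le3\zeta_h$, and argue by backward induction. If the claim holds for all $j>h$, then~\eqref{eq:stb} applies to each such $g_j$, and
\[
\|g_h\|_h\le2\zeta_h+9\sum_{j>h}L_j\zeta_j^2\le3\zeta_h .
\]
Finally, $\Es R_h[g_h](S_h)\le\|\cP_{h-1}R_h[g_h]\|_{h-1}\le9L_h\zeta_h^2$. Substituting into~\eqref{eq:doubling} proves~\eqref{eq:local}.

\paragraph{The variant without completeness:}
The errors $u_h$ belong to $\cG_h$ by definition. By~\eqref{eq:expand}, they satisfy
\begin{equation}\label{eq:u}
u_h=z_h+\sum_{j>h}\Ps_{h,j-1}\cP_{j-1}R_j[u_j].
\end{equation}
The same induction gives $\|u_h\|_h\le\frac32\zeta_h$. Greediness of $\ph$ implies that
\[
\Vs_h(s)-\fs_h(s,\ph_h(s))\le u_h(s,\ph_h(s))-u_h(s,\ps_h(s)).
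\]
Together with~\eqref{eq:young} for $g_h=2u_h$, this yields $\Vs_h(s)-\fs_h(s,\ph_h(s))\le R_h[2u_h](s)$. Under pointwise stability the right side is at most $9L_h\zeta_h^2$, so~\eqref{eq:pdl} gives~\eqref{eq:local}.

\subsection{Proof of Corollary~\ref{cor:fqi}}\label{sec:prooffqi}

Let $\mathcal H_h$ be the $\sigma$-field generated by the data from stages $j>h$. It determines $\fh_j$ and $\delta_j$ for all $j>h$. By completeness and the least-squares formula,
\begin{equation}\label{eq:ols}
\delta_h=\frac1n\sum_{i=1}^n\omega_{h,i}\,\big\langle\phi(\cdot),\Sh_h^{-1}\phi_{h,i}\big\rangle,\qquad
\omega_{h,i}:=\Vh_{h+1}(s'_{h,i})-(\cP_h\Vh_{h+1})(s_{h,i},a_{h,i}).
\end{equation}
Given $\mathcal H_h$, the variables $\omega_{h,i}$ are independent and centered.

Let $\|\cdot\|_{h,n}$ be the empirical $L^2$-norm on the stage-$h$ design. By~\eqref{eq:design}, any $g\in\cG_h$ satisfies
\begin{equation}\label{eq:norms}
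\|g\|_h\le\sqrt{c_0}\,\|g\|_{h,n},\qquad\|g\|_\infty\le\sqrt{c_0d}\,\|g\|_{h,n}.
\end{equation}
In addition, $\|\langle\phi(\cdot),\Sh_h^{-1}\phi_{h,i}\rangle\|^2_{h,n}=\phi_{h,i}^\top\Sh_h^{-1}\phi_{h,i}\le c_0d$.

\subsubsection{Proof of part (a)}

We use the following Bernstein form of an inequality of Pinelis~\cite[Theorem 3.4]{Pin}. Suppose that martingale differences in a separable Hilbert space have norm at most $a$, and that their conditional second moments sum to at most $b^2$, almost surely. Then their sum has norm at most $b\sqrt{2\ell}+\frac23a\ell$ with probability at least $1-2e^{-\ell}$.

Put $\tilde\delta_h=\delta_h\mathbf 1\{\|u_{h+1}\|_\infty\le\sigma\}$ and $\tilde z_h=\sum_{j\ge h}\Ps_{h,j}\tilde\delta_j$. The indicator is $\mathcal H_h$-measurable. When it equals one, we have $\sigma_h(\Vh_{h+1})\le2\sigma$ and $|\omega_{h,i}|\le H+2\sigma\le3\sigma H$.

Order the samples by decreasing stage. By~\eqref{eq:ols}, $\tilde\delta_h$ is a martingale sum in the norm $\|\cdot\|_{h,n}$, with $a=3\sigma H\sqrt{c_0d}/n$ and $b^2=4c_0\eps^2$. The operators $\Ps_{h,j}$ are deterministic and non-expansive. Hence $\tilde z_h$ is a martingale sum in the norm $\|\cdot\|_h$, with $a=3\sigma Hc_0\sqrt d/n$ and $b^2=4c_0^2(H-h)\eps^2$. Since $n\ge H^2\ell$ and $2\sqrt2+2\le5$, a union bound shows that with probability at least $1-\eta$,
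\[
\|\tilde\delta_h\|_{h,n}\le5\eps\sqrt{c_0\ell}\qquad\text{and}\qquad\|\tilde z_h\|_h\le\zeta_h\qquad\text{for all }h.
\]

On this event, \eqref{eq:norms} gives $\|\tilde\delta_h\|_\infty\le5c_0\sigma d\sqrt{\ell/n}\le\sigma/H$. We have $u_H=0$ and $\|u_h\|_\infty\le\|\delta_h\|_\infty+\|u_{h+1}\|_\infty$. By backward induction, all the indicators equal one, and so $z_h=\tilde z_h$. As $\zeta_h$ is decreasing, $\sum_{j>h}L_j\zeta_j^2\le\zeta_h\sum_jL_j\zeta_j\le\zeta_h/9$. Theorem~\ref{thm:main}(a) now gives the claim.

\subsubsection{Proof of part (b)}

\paragraph{Size of the residuals:}
Let $\pi'_h(s)$ be whichever of $\ph_h(s)$ and $\ps_h(s)$ makes $|u_h(s,\cdot)|$ larger. Then $|\Vh_h-\Vs_h|(s)\le|u_h(s,\pi'_h(s))|$, and hence $|u_h|\le|\delta_h|+\cP_h^{\pi'}|u_{h+1}|$. Unroll this inequality. Then apply Jensen's inequality and~\eqref{eq:cov} to the policy that follows $\ps$ through stage $h$ and $\pi'$ afterwards. The result is
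\[
\|u_h\|_h\le B\sum_{j\ge h}\|\delta_j\|_j .
\]
Applying~\eqref{eq:cov} to the successor distribution of the design gives $\sigma_h(\Vh_{h+1})\le\sigma+B\|u_{h+1}\|_{h+1}$.

By~\eqref{eq:ols} and~\eqref{eq:norms}, $\E[\|\delta_h\|_h^2\mid\mathcal H_h]\le c_0^2d\,\sigma_h^2(\Vh_{h+1})/n$. Minkowski's inequality shows that $e_h:=(\E\|\delta_h\|_h^2)^{1/2}$ satisfies
\[
e_h\le c_0\sqrt{d/n}\,\Big(\sigma+B^2\sum_{j>h}e_j\Big).
\]
Since $2c_0B^2H\sqrt{d/n}\le1$, backward induction gives $e_h\le2c_0\eps$.

\paragraph{Cancellation:}
Because $\E[\delta_j\mid\mathcal H_j]=0$, the functions $\Ps_{h,j}\delta_j$ for distinct $j$ are orthogonal in expectation. Thus
\[
\E\|z_h\|_h^2\le4c_0^2H\eps^2\qquad\text{and}\qquad\E\|z_h^{(m)}\|_h^2\le4c_0^2m\eps^2 .
\]
Condition~\eqref{eq:cov} implies the hypothesis of Theorem~\ref{thm:main}(b). The choices $g=0$ and $g=z$ bound $\E\Gap(\ph)$ by $8c_0BH\eps$ and $16c_0^2BLH^2\eps^2$, respectively. If $L\eps\le1$, then~\eqref{eq:tradeoff} with $m=(L\eps)^{-2/3}$ gives the further bound
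\[
4BH\big(4c_0^2Lm\eps^2+2c_0\eps/\sqrt m\big)\le24c_0^2BHL^{1/3}\eps^{4/3}.
\]
If $L\eps>1$, the middle term in~\eqref{eq:psi} exceeds the first and is not needed. This completes the proof.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}

\paragraph{High-level outline:}
We construct MDPs in which an action affects the state for about $m$ stages. We show that they force a value gap of order $H\min\{\eps/\sqrt m,Lm\eps^2\}$, and then optimize over $m$. The unknown parameters are hidden in small exit probabilities, as in~\cite{AMK}. The testing argument is Assouad's method~\cite{Tsy}.

\subsubsection{Step 1: The construction}

Let $k=\lfloor(d-2)/2\rfloor\ge d/5$. Fix an even integer $m\in[4,H/2]$ and a number $\lambda\in(0,1/m]$, both to be chosen in Step 4. Put
\[
p=\frac{\sigma^2}{4H^2}\qquad\text{and}\qquad\tau=\frac{\eps}{20\sqrt m}.
\]
Our assumptions give $p\le1/(4H)$ and $\eps\le\sigma/H$, and hence $\tau/H\le p/2$. Divide the stages into consecutive blocks of length $m$, the last of which may be shorter. The family is indexed by signs $v_{b,i}\in\{\pm1\}$, one for each block $b$ and each $i\in[k]$.

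There are $2k$ \emph{live} states $(i,x)\in[k]\times\{\pm1\}$, each with initial probability $1/(4k)$. There are also two \emph{idle} states, each with initial probability $1/4$. The action set is $[-\frac12,\frac12]^k$. In this proof and in Appendix~\ref{app:family}, $|\cdot|$ applied to a vector denotes the root mean square of its coordinates.

The idle states have rewards $0$ and $\frac12$. From either one, the next state is a uniformly random idle state. At a live state $s$, the reward is $1-\lambda|a|^2$, and the transition at a stage in block $b$ is generated as follows.
\begin{enumerate}
\item Draw an intermediate live state $(i,x)$ with probability
\[
q_{i,x}(s,a)=\Big(1-\frac1m\Big)\mathbf 1\{s=(i,x)\}+\frac{1+a_ix}{2km}.
\]
\item With probability $p-\tau v_{b,i}x/H\in[p/2,3p/2]$, exit to a uniformly random idle state.
\item Otherwise move to $(i,x)$, unless this is the last stage of the block. In that case, move to a uniformly random live state.
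\end{enumerate}
Set $q=0$ at idle states, and use the features $\phi=(q,\mathbf 1_{\rm idle},r)/\sqrt2\in\mathbb R^{2k+2}$. Then $\|\phi\|_2\le1$, and the rewards and kernels are linear in $\phi$. In particular, completeness holds for every policy.

At each stage, the design uses the action $a=0$. It places $\lfloor n/(4k)\rfloor$ points at each live state, and splits the remainder as evenly as possible between the idle states.

\begin{lemma}\label{lem:family}
There is a universal constant $C_1\ge1$ such that every member of the family has the following properties.
\begin{enumerate}
\item[(a)] Under any policy, each live state has probability at least $1/(16k)$ at every stage.
\item[(b)] Condition~\eqref{eq:cov} and the two matrix inequalities in~\eqref{eq:design} hold with $c_0=B=C_1$.
\item[(c)] Condition~\eqref{eq:curv} holds for all $g$ with $K_h(s)=C_1/(m^2\lambda)$.
\end{enumerate}
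\end{lemma}
\noindent See Appendix~\ref{app:family} for the proof.

\subsubsection{Step 2: The optimal values}

Let $I_h=(H-h+1)/4$ be the average of $\Vs_h$ over the idle states, and let $I_h+U_h$ be its average over the live states. For $h$ in block $b$, let $W_h(i,x)$ be the expectation of $\Vs_{h+1}(S_{h+1})$ given the intermediate state $(i,x)$. Set $W_H=0$.

We claim that $W_h(i,x)=\overline W_h+\theta_hv_{b,i}x$ for some scalars $\overline W_h$ and $\theta_h$. At any stage where this holds, each live state $s$ satisfies
\begin{equation}\label{eq:Qlive}
\fs_h(s,a)=1+\Big(1-\frac1m\Big)W_h(s)+\frac{\overline W_h}{m}+\frac1k\sum_{i=1}^k\Big(\frac{\theta_h}{m}v_{b,i}a_i-\lambda a_i^2\Big).
\end{equation}
The last sum does not depend on $s$, and so $\Vs_h(i,x)=I_h+U_h+(1-\frac1m)\theta_hv_{b,i}x$.

Let $\iota_h=0$ if $h$ ends its block, and $\iota_h=1$ otherwise. The claim at stage $h+1$ gives
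\[
W_h(i,x)-I_{h+1}=\Big(1-p+\frac{\tau v_{b,i}x}{H}\Big)\Big(U_{h+1}+\iota_h\Big(1-\frac1m\Big)\theta_{h+1}v_{b,i}x\Big).
\]
This proves the claim by backward induction, with $\theta_H=0$ and
\begin{equation}\label{eq:theta}
\theta_h=\frac{\tau U_{h+1}}{H}+\iota_h(1-p)\Big(1-\frac1m\Big)\theta_{h+1}.
\end{equation}

From a live state, the process stays live until the end with probability at least $1-3pH/2\ge\frac12$. Playing $a=0$ earns $1$ per live stage, against an average of $\frac14$ per idle stage. Hence $\frac38(H-h)\le U_{h+1}\le H$. It follows from~\eqref{eq:theta} that $0\le\theta_h\le m\tau$.

We can now check the variance condition in~\eqref{eq:design}. The values of $\Vs_{h+1}$ at live states differ by at most $2m\tau$. From a live state, the conditional variance is therefore at most $4m^2\tau^2+\frac32pH^2\le\sigma^2$. From an idle state, it equals $\frac1{16}\le\sigma^2$.

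Call a stage \emph{active} if it lies in the first half of a block contained in $[1,H/2]$. There are $\frac m2\lfloor\frac H{2m}\rfloor\ge H/8$ active stages. Since $p\le1/(8m)$, we have $\{(1-p)(1-\frac1m)\}^t\ge1-\frac{9t}{8m}\ge\frac7{16}$ for $t\le m/2$. Unrolling~\eqref{eq:theta} over $m/2$ stages gives
\begin{equation}\label{eq:thetalow}
\theta_h\ge\frac m2\cdot\frac7{16}\cdot\frac{3\tau}{16}\ge\frac{m\tau}{25}\qquad\text{at every active stage.}
\end{equation}

\subsubsection{Step 3: Reduction to testing}

Put $M=\max_{|t|\le1/2}(\tau t/25-\lambda t^2)$. Taking $t=\min\{\frac12,\frac{\tau}{50\lambda}\}$ shows that $M\gtrsim\min\{\tau,\tau^2/\lambda\}$. By~\eqref{eq:Qlive} and~\eqref{eq:thetalow}, at an active stage and a live state,
\begin{equation}\label{eq:loss}
\Vs_h(s)-\fs_h(s,a)\ge\frac Mk\sum_{i=1}^k\mathbf 1\{v_{b,i}a_i\le0\}.
\end{equation}

Now compare two members that differ only in the sign $v_{b,i}$. Revealing the intermediate states can only increase the Kullback--Leibler divergence between their data distributions. At $a=0$, the matrix $q$ is doubly stochastic on the live states. So at each of the at most $m$ stages in block $b$, the expected number of samples with intermediate state $(i,\pm1)$ is at most $n/(2k)$.

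Only the exit indicators of these samples have different conditional laws. The divergence between Bernoulli laws with means $y$ and $y'$ is at most $(y-y')^2/\{y'(1-y')\}$. Each such sample thus contributes at most $(2\tau/H)^2/(p/4)=64\tau^2/\sigma^2$, and the total divergence is at most
\[
m\cdot\frac n{2k}\cdot\frac{64\tau^2}{\sigma^2}=\frac{32d}{400k}\le\frac12 .
\]
By Pinsker's inequality, the total variation distance is at most $\frac12$.

Draw all the signs uniformly at random. For fixed $h$, $s$ and $i$, the sign of $a_i$, where $a\sim\ph_h(\cdot\mid s)$, is a randomized test of $v_{b,i}$. Hence $v_{b,i}a_i\le0$ with probability at least $\frac14$. In the identity~\eqref{eq:pdl}, keep only active stages and live states. Lemma~\ref{lem:family}(a) and inequality~\eqref{eq:loss} then give
\begin{equation}\label{eq:bayes}
\max_v\E\,\Gap(\ph)\ge\frac H8\cdot\frac{2k}{16k}\cdot\frac M4\;\gtrsim\;H\min\Big\{\tau,\frac{\tau^2}\lambda\Big\}.
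\end{equation}

\subsubsection{Step 4: Choice of parameters}

Let $m_*=(L\eps)^{-2/3}$. Project $m_*$ onto $[4,H/2]$, and round down to an even integer $m$. Set $\lambda=C_1/(Lm^2)$, so that~\eqref{eq:curv} holds with $K_h(s)=L$.

We must check that $\lambda\le1/m$, or equivalently that $Lm\ge C_1$. We have $m\ge\frac12\min\{m_*,H/2\}$ and $LH\ge C$. Since $\eps^2\le1/H$, we also have $Lm_*=(L/\eps^2)^{1/3}\ge C^{1/3}$. The requirement therefore holds when $C$ is large enough, and claim (i) follows.

With these choices, the right side of~\eqref{eq:bayes} is of order $H\min\{\eps/\sqrt m,\,Lm\eps^2\}$. There are three cases.
\begin{itemize}
\item If $m_*<4$, then $m=4$ and $L\eps>\frac18$, and the minimum is of order $\eps$.
\item If $4\le m_*\le H/2$, then $m\asymp m_*$, and the minimum is of order $L^{1/3}\eps^{4/3}$.
\item If $m_*>H/2$, then $m\asymp H$ and $m\le m_*$, and the minimum is of order $LH\eps^2$.
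\end{itemize}
In each case the lower bound is at least a constant multiple of $\Psi$, which proves claim (ii).

\section{Discussion}

We have shown that a quadratic remainder for the Bellman operator at the optimum is enough for fast rates, and that the value gap is governed by accumulated residuals. The resulting bounds extend beyond the neighborhood of the optimum, and they identify the minimax rate for stable linear problems with bounded coverage.

Several questions remain. First, our minimax characterization treats the coverage coefficients as constants and requires $n\gtrsim dH^2$. We do not know whether a pessimistic method can attain the $n^{-2/3}$ rate when only the optimal policy is covered. Second, the martingale argument uses independent data at different stages. An extension to whole trajectories would be a step toward the optimal dependence on the horizon in on-line RL. Third, we have worked with the occupation norm of the optimal policy, and have not treated the more general seminorms in Appendix~A of~\cite{DW}.

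\begin{thebibliography}{99}\small

\bibitem{AGK} M.~G. Azar, V. G\'omez and H.~J. Kappen. Dynamic policy programming. \emph{Journal of Machine Learning Research}, 13, 2012.

\bibitem{AMK} M.~G. Azar, R. Munos and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.

\bibitem{BHX} J. Blanchet, L. Hao and R. Xu. Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758, 2026.

\bibitem{DW} Y. Duan and M.~J. Wainwright. Taming ``data-hungry'' reinforcement learning? Stability in continuous state-action spaces. \emph{NeurIPS}, 2024. Numbering refers to arXiv:2401.05233.

\bibitem{Far} A.-m. Farahmand. Action-gap phenomenon in reinforcement learning. \emph{NeurIPS}, 2011.

\bibitem{HKU} Y. Hu, N. Kallus and M. Uehara. Fast rates for the regret of offline reinforcement learning. arXiv:2102.00479, 2021.

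\bibitem{HLGS} R. Huang, T. Lattimore, A. Gy\"orgy and C. Szepesv\'ari. Following the leader and fast rates in online linear prediction: curved constraint sets and other regularities. \emph{Journal of Machine Learning Research}, 18, 2017.

\bibitem{KL} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.

\bibitem{LRS} T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.

\bibitem{LSW} H. Liu, B. Snyder and C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107, 2026.

\bibitem{MTR} H. Mania, S. Tu and B. Recht. Certainty equivalence is efficient for linear quadratic control. \emph{NeurIPS}, 2019.

\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22(4), 1994.

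\bibitem{PB} M.~L. Puterman and S.~L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. \emph{Mathematics of Operations Research}, 4(1), 1979.

\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{vdLK} L. van der Laan and N. Kallus. Soft fitted Q-iteration without Bellman completeness: occupancy reweighting and temperature annealing. arXiv:2512.23927.

\bibitem{Vie} N. Vieillard, T. Kozuno, B. Scherrer, O. Pietquin, R. Munos and M. Geist. Leverage the average: an analysis of KL regularization in reinforcement learning. \emph{NeurIPS}, 2020.

\bibitem{WBG} S. Wang, J. Blanchet and P. Glynn. Fast convergence of policy regret in learning stochastic optimal control. arXiv:2605.26361, 2026.

\bibitem{XJ} T. Xie and N. Jiang. $Q^\star$ approximation schemes for batch reinforcement learning: a theoretical comparison. \emph{UAI}, 2020.

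\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:orig}}\label{app:orig}

By~\eqref{eq:sandwich} and~\eqref{eq:dw1}, we have $\|\cP_{j-1}R_j[u_j]\|_{j-1}\le\nu_j\|u_j\|_j$. Equation~\eqref{eq:u} and backward induction then give $\|u_h\|_h\le\alpha_h$.

Define $y_H=0$ and $y_h=\delta_h+\cP_h^{\ph}y_{h+1}$, and put $e_h=(\cP_h^{\ph}-\Ps_h)y_{h+1}$. These functions belong to $\cG$, and
\begin{equation}\label{eq:y}
y_h=\sum_{j\ge h}\Ps_{h,j}(\delta_j+e_j)=z_h+\sum_{j\ge h}\Ps_{h,j}e_j .
\end{equation}
Condition~\eqref{eq:dw1} gives $\|e_j\|_j\le\nu_{j+1}\|y_{j+1}\|_{j+1}$. Backward induction therefore yields $\|y_h\|_h\le\alpha_h$.

The proof of~\eqref{eq:parts} does not use the optimality of $\ps$, so we may exchange the roles of $\ps$ and $\ph$ in it. Together with~\eqref{eq:tele}, this gives
\[
\Gap(\ph)\le D_{\ph}(\delta)=\sum_h\Es\big[y_h(S_h,\ph_h(S_h))-y_h(S_h,\ps_h(S_h))\big].
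\]
Applying~\eqref{eq:dw2} to $y_h$ with $j=h$ gives the first entry of the minimum. Applying it to each term of the first sum in~\eqref{eq:y} gives the second. \qed

\section{Proof of Proposition~\ref{prop:curv}}\label{app:curv}

Fix $s$ and $g$ with $\|g\|_h\le\rho_h$. The function $\psi(t)=R_h[tg](s)$ is a finite maximum of affine functions, in the sense that the maximum is attained for each real $t$. It is therefore convex, and $\psi(0)=0$. If $a_t$ is greedy for $\fs_h+tg$ at $s$, then $g(s,a_t)-g(s,\ps_h(s))$ is a subgradient of $\psi$ at $t$. For $t\in[0,1]$, the Cauchy--Schwarz inequality and~\eqref{eq:curv} bound this subgradient by $tK_h(s)\|g\|_h^2$. Integrating over $[0,1]$ gives $R_h[g](s)\le\frac12K_h(s)\|g\|_h^2$. The claim follows from Jensen's inequality, since $\|\cP_{h-1}R_h[g]\|_{h-1}^2\le\Es R_h[g](S_h)^2$. \qed

\section{Proof of Lemma~\ref{lem:family}}\label{app:family}

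\subsection{State probabilities}

Let $\mu_h(s)$ be the probability of a live state $s$ at stage $h$ under some policy, and put $\varrho=1-3p/2$. The total live probability lies in $[\varrho^{h-1}/2,\,1/2]$. Also, $(1+a_ix)/(2k)$ lies in $[\frac1{4k},\frac3{4k}]$. Induction on $h$ then gives
\[
\frac{\varrho^{h-1}}{8k}\le\mu_h(s)\le\frac1k .
\]
The uniform redraw at the end of a block preserves both bounds. Since $\varrho^H\ge\frac12$, part (a) follows. Each idle state has probability at least $\frac14$.

Since $n\ge dH^2\ge128k$, the design gives each live state mass in $[\frac1{8k},\frac1{4k}]$ and each idle state mass at least $\frac15$. Its successor distribution gives each live state mass at most $1/k$.

\subsection{Equivalence of norms}

Write $g\in\cG_h$ as $g=\langle q,w\rangle+\gamma\mathbf 1_{\rm idle}+\beta r$, and put $N(g)^2=|w|^2+\gamma^2+\beta^2$. At a live state $s$, for any action,
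\[
\big|\langle q(s,a),w\rangle-(1-\tfrac1m)w_s\big|\le\frac{3|w|}{2m}.
\]
Suppose that $s$ is uniform over the live states and the action is chosen by any policy. As $m\ge4$, the $L^2$-norm of $\langle q,w\rangle$ then lies between $\frac38|w|$ and $2|w|$. At the two idle states, $g$ takes the values $\gamma$ and $\gamma+\beta/2$.

Consequently, $\E g^2(S,A)\lesssim N(g)^2$ whenever each live state has mass at most $1/k$. Conversely, suppose that each live state has mass at least $1/(16k)$ and each idle state has mass at least $\frac15$. The idle states give $\gamma^2+\beta^2\lesssim\E g^2$. The live states give $|w|^2\lesssim\E g^2+\beta^2$. Hence $N(g)^2\lesssim\E g^2$.

In particular, $\|g\|_h\asymp\|g\|_{h,n}\asymp N(g)$ with universal constants. This proves~\eqref{eq:cov} and $\Sigma_h\preceq C_1\Sh_h$. The coefficient vector of $g$ is $\sqrt2\,(w,\gamma,\beta)$, whose squared Euclidean norm is at most $4kN(g)^2$. Thus $\Sh_h\succeq I/(C_1d)$, which completes part (b).

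\subsection{Curvature}

At idle states, the features do not depend on the action, so there is nothing to prove. At a live state, the part of $g(s,a)$ that depends on $a$ is
\[
\frac1{km}\sum_{i=1}^k\frac{w_{i,+1}-w_{i,-1}}2\,a_i-\beta\lambda|a|^2 .
\]
We have $\big||a|^2-|a'|^2\big|\le|a-a'|$ on the action set, and $\lambda\le1/m$. So for a universal constant $C_2$,
\begin{equation}\label{eq:lip}
|g(s,a)-g(s,a')|\le\frac{|w|+|\beta|}{m}\,|a-a'|\le\frac{C_2}{m}\,\|g\|_h\,|a-a'| .
\end{equation}
Let $a^\star=\ps_h(s)$, and let $a$ be greedy for $\fs_h+g$. The function $\fs_h(s,\cdot)$ is an affine function minus $\lambda|\cdot|^2$, and $a^\star$ maximizes it over a convex set. Therefore
\[
\lambda|a-a^\star|^2\le\fs_h(s,a^\star)-\fs_h(s,a)\le g(s,a)-g(s,a^\star).
\]
By~\eqref{eq:lip}, it follows that $|a-a^\star|\le C_2\|g\|_h/(m\lambda)$. Applying~\eqref{eq:lip} once more gives
\[
\|\phi(s,a)-\phi(s,a^\star)\|_{\Sigma_h^{-1}}=\sup_{g'\in\cG_h:\ \|g'\|_h\le1}|g'(s,a)-g'(s,a^\star)|\le\frac{C_2^2}{m^2\lambda}\,\|g\|_h .
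\]
This proves part (c), after enlarging $C_1$ if necessary. \qed

\section{Details of the investment example}\label{app:example}

Let $\cG_h$ consist of the functions $g=\theta x(1+a)$. Under $\ps$, we have $x=1$ and $a=0$ at every stage. Thus $\|g\|_h=|\theta|$, and $\Ps_hg=g$. Moreover,
\[
R_h[g](x)=x\max_{a\ge-1}\Big\{\theta a-\frac{a^2}{4L}\Big\}\le L\theta^2x,
\]
with equality at $a=2L\theta$ when $\theta\ge0$. So~\eqref{eq:complete} holds, and~\eqref{eq:stb} holds with $L_h=L$ and $\rho_h=\infty$.

If the residuals alternate in sign, then $\|z_h\|_h\le\eps$. When $LH\eps\le1/9$, Theorem~\ref{thm:main}(a) with $\zeta_h=\eps$ gives $\Gap(\ph)\le9LH\eps^2$.

If all residuals are positive, then $\theta_H=0$ and $\theta_h=\theta_{h+1}+L\theta_{h+1}^2+\eps\ge(H-h)\eps$. The capital never falls below $1$, so~\eqref{eq:pdl} gives
\[
\Gap(\ph)\ge L\sum_h\theta_h^2\ge L(H-1)^3\eps^2/3 .
\]

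Finally, let $H$ be a multiple of $4$, take $\eps=32/(LH^2)$, and put $t_j=L\theta_{H-j}$. Then $t_{j+1}\ge t_j+t_j^2$ and $t_{H/4}\ge8/H$. As long as $0<t_j\le1$, we have $1/t_{j+1}\le1/t_j-\frac12$. Hence $t_j>1$ for some $j<H/2$, and so $t_{H/2}\ge2$. Repeated squaring gives $t_{H-1}\ge2^{2^{H/2-1}}$. Therefore $\Gap(\ph)\ge t_{H-1}^2/L\ge2^{2^{H/2}}/L$.

\end{document}
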